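\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\algobox}[1]{\begin{center}\fbox{\begin{minipage}{0.93\linewidth}#1\end{minipage}}\end{center}}

\begin{document}

\title{\textbf{A Sharp Threshold for Query Learning\\ with Exponential Query Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exponential cost $\log_\lambda \E[\lambda^d]$ of a learner that asks $d$ queries interpolates between the average case ($\lambda\to1$) and the worst case ($\lambda\to\infty$). We determine, for every $\lambda$, how far the optimal exponential cost under the least favorable prior can lie below the optimal worst case depth $D$. For object identification, the infimum of the ratio is $\log_2\lambda/(1+\log_2\lambda)$. For group identification in which every answer pattern can occur, that is, for total Boolean functions, there is a sharp threshold at $\lambda=2$. Above it, the cost is at least $(1-1/\log_2\lambda)D$, and this constant is optimal. At and below it, the cost can be $\Ot(\sqrt D)$, which is optimal up to logarithmic factors. In particular, there are total functions with a zero-error randomized algorithm that, on every input, exceeds $\Ot(\sqrt D)+t$ queries with probability at most $2^{-t}$. Thus the nearly quadratic gap between deterministic and zero-error query complexity, proved in expectation by Ambainis et al., holds with the fastest tail decay possible.
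\end{abstract}

\section{Introduction}

A query learning problem consists of a set $\Theta$ of $M$ objects, one of which is hidden, and a list of $N$ permitted yes/no queries. The learner asks queries until it can name the hidden object or, if the objects are divided into groups, its group. A learner is therefore a binary decision tree $T$, which asks some number $d_T(\theta)$ of queries when $\theta$ is hidden. The two classical measures of a tree are the maximum of $d_T$ and its mean under a prior $\Pi=(\pi_\theta)$.

Neither measure suits the example of Bellala, Bhavnani and Scott \cite{bbs}, in which an emergency responder has to recognize a toxic chemical from its symptoms. The mean tolerates very long searches for chemicals that are believed to be rare, while the maximum ignores the prior. Those authors proposed to use Campbell's exponential cost \cite{campbell},
\[
L_\lambda(\Pi,T)=\log_\lambda\sum_{\theta}\pi_\theta\lambda^{d_T(\theta)},\qquad \lambda>1,
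\]
whose limit $L_1$ as $\lambda\to1$ is the mean. This cost bounds the tail of $d_T$. It also protects against a wrong prior, since the Gibbs variational formula gives
\begin{equation}\label{eq:gibbs}
L_\lambda(\Pi,T)=\max_{\Pi'}\left[L_1(\Pi',T)-\frac{\mathrm{KL}(\Pi'\|\Pi)}{\log_2\lambda}\right],
\end{equation}
with the divergence measured in bits. Each bit of error in the prior thus costs at most $1/\log_2\lambda$ queries beyond $L_\lambda$.

The proposal is useful to the extent that this protection is cheaper than planning for the worst case. To measure the saving, we compare
\[
L^*_\lambda=\max_\Pi\min_T L_\lambda(\Pi,T)
\qquad\text{with}\qquad
D=\min_T\max_\theta d_T(\theta).
\]
The first quantity is the cost that can be guaranteed whichever prior is given. It is also the cost that a randomized learner can guarantee with no prior at all. We find how small $L^*_\lambda$ can be in terms of $D$, for every $\lambda$ and in both settings of \cite{bbs}.

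First, for object identification, every fixed $\lambda>1$ limits the saving to a constant factor. The exact factor is $1/(1-\alpha)$, where $\alpha=1/(1+\log_2\lambda)$ is the order of the R\'enyi entropy associated with $\lambda$ (Theorem~\ref{thm:OI}).

Second, we treat group identification when all $2^N$ answer patterns can occur. This is the situation when any symptom may be misreported and the task is to find the decision that a fixed diagnostic rule assigns to the full list of answers. Our main result, Theorem~\ref{thm:GI}, is that these problems have a sharp threshold. For $\lambda>2$ the saving is at most a constant factor, which we determine exactly. For every $\lambda\le2$, including $\lambda=2$, the saving can be nearly quadratic, as large as it can be for the mean. Both statements remain true with $N$ polynomial in $D$ (Theorem~\ref{thm:poly}). By \eqref{eq:gibbs}, protection at the rate of one query per bit is compatible with a nearly quadratic saving, and protection at any better rate forces a cost of order $D$.

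\subsection{Background and related work}

Campbell \cite{campbell} showed that the R\'enyi entropy of order $\alpha$ bounds the exponential cost of object identification from below. The paper \cite{bbs} expresses the excess over this bound as a sum over the nodes of the tree and derives greedy algorithms from it. Approximation algorithms are known for group identification \cite{gkr,cls} and for polynomial moments of the query count \cite{acn}. These works concern finding a good tree for a given objective. We ask how the optimal values of different objectives are related, and we place no limit on computation.

For a total Boolean function, $D$ is the deterministic query complexity and $L_1^*$ is the zero-error randomized query complexity, usually written $R_0$. It is classical that $L_1^*\ge\sqrt D$; see \cite{bdw}. Saks and Wigderson \cite{sw} showed that $L_1^*=\Theta(D^{0.753\ldots})$ for the binary NAND tree, and Karp and Zhang \cite{kz} proved tail bounds for its evaluation. Building on the pointer function of G\"o\"os, Pitassi and Watson \cite{gpw}, Ambainis et al.\ \cite{abb} obtained the nearly optimal separation $L_1^*=\Ot(\sqrt D)$. This is the closest earlier result. With restarts it gives failure probability $2^{-t/\Ot(\sqrt D)}$ after $t$ queries, which covers only $\lambda\le1+1/\Ot(\sqrt D)$. We know of no earlier polynomial separation for total functions at any fixed $\lambda>1$. Whether randomness remains useful when failure must be extremely rare is also the subject of quantified derandomization \cite{gw}.

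Our proofs use several existing ideas. The passage from a partial to a total function in Lemma~\ref{lem:columns} combines pointers \cite{gpw} with cheat sheets \cite{abk}. That function appears in essentially the same form in Ye \cite[Definition 3.1]{ye}; see \cite{openai,bk,aik} for other recent separations for total functions. Our partial function starts from the compression test behind the Lossy Code problem \cite{korten}. The new ingredient is a doubling construction that keeps the optimal failure rate of this test and still allows a deterministic check with nearly linearly many queries. The tools used to make $N$ polynomial are credited in Appendix~\ref{app:poly}.

\subsection{Notation}

We consider only trees that give the correct object or group for every $\theta\in\Theta$. A \emph{randomized tree} $\bT$ is a distribution over such trees, so it never errs. Repeated queries can be skipped, so only finitely many trees matter, and the minimax theorem gives
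\begin{equation}\label{eq:minimax}
L_\lambda^*=\min_{\bT}\max_\theta\ \log_\lambda\E\big[\lambda^{d_{\bT}(\theta)}\big].
\end{equation}
At $\lambda=1$ such expressions denote the mean. By Jensen's inequality they are nondecreasing in $\lambda$. We write $[n]=\{1,\dots,n\}$ and
\[
\alpha=\frac1{1+\log_2\lambda},\qquad
c_\lambda=\begin{cases}0,&1\le\lambda\le2,\\ 1-1/\log_2\lambda,&\lambda>2.\end{cases}
\]
For a string $s$, its $j$th bit is $s(j)$ and its prefix of length $j$ is $s^{\le j}$. The notation $\Ot$ hides powers of $\log D$. Implied constants are absolute unless they carry a subscript.

\section{Object Identification}

We begin with the case in which the learner must name the object itself. Here the answer varies continuously with $\lambda$.

\begin{thm}\label{thm:OI}
Let $\lambda>1$. Every object identification problem satisfies $L^*_\lambda\ge(1-\alpha)D$. There are problems with arbitrarily large $D$ for which $L^*_\lambda\le(1-\alpha)D+O_\lambda(\log D)$.
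\end{thm}

\begin{proof}
Let $L$ be the cost of any tree under the uniform prior. The mean depth is at least $\log_2M$, so $L\ge\log_2M$. Some object has depth at least $D$, so $\lambda^L\ge\lambda^D/M$. Hence $D\le L+L/\log_2\lambda=L/(1-\alpha)$.

For the second claim, let $k+1$ be a large power of two and let $\Theta=\{0,1\}^k$. The Hamming code partitions $\Theta$ into $2^k/(k+1)$ balls of radius one. Put
\[
u=k^2,\qquad z=\lfloor u/\lambda\rfloor,\qquad t=\lfloor\log_\lambda(2^k/k^3)\rfloor .
\]
Give each ball $b$ an independent uniformly random set $Z_b\subset[u]$ of size $z$. Since $t^2/u=O_\lambda(1)$, a given $t$-subset of $[u]$ lies in $Z_b$ with probability at least $((z-t)/u)^t\ge\kappa\lambda^{-t}$, where $\kappa>0$ depends only on $\lambda$. The probability that some $t$-subset lies in no $Z_b$ is at most $u^t\exp(-\kappa k^3/(k+1))<1$. Fix the sets so that every $t$-subset lies in one of them.

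For $i\in[u]$, let the query $q_i$ be the union of the balls $b$ with $i\notin Z_b$. For $i\in[u]$ and $j\in[k]$, let $q_{ij}=\{\theta\in q_i:\theta(j)=1\}$. A randomized learner asks the $q_i$ in random order until one answers yes, which must happen because $z<u$. It then reads $\theta$ from $q_{i1},\dots,q_{ik}$. The length $J$ of the first stage satisfies $\Pr(J\ge j)\le\lambda^{-(j-1)}$, so $\E\lambda^J\le u\lambda$. By \eqref{eq:minimax}, $L_\lambda^*\le k+O_\lambda(\log k)$.

Against a deterministic learner, answer no to the first $t$ queries. They involve at most $t$ indices $i$, so all $k+1$ objects of some ball remain consistent. From then on, answer according to the center of that ball. Each query eliminates at most one of its objects, so $k$ more queries are needed. Thus $D\ge t+k\ge k/(1-\alpha)-O_\lambda(\log k)$.
\end{proof}

\section{Group Identification}\label{sec:GI}

For groups, no bound on $D$ in terms of $L^*_\lambda$ holds without an assumption on $\Theta$. To see this, let the answer patterns be $(x,0^u)$ in one group and $(0^u,x)$ in the other, where $x\in\{0,1\}^u$ has at most $u/(2\lambda^2)$ zeros. Then $D>u/(2\lambda^2)$. However, asking a random coordinate in both halves until a $1$ appears gives $\E\lambda^d\le2\lambda^2$.

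We therefore study \emph{total} problems. In these, $\Theta=\{0,1\}^N$, the queries are the coordinates, and the group of $\theta$ is $f(\theta)$ for a nonconstant function $f:\{0,1\}^N\to\{0,1\}$.

\begin{thm}\label{thm:GI}
Every total problem satisfies
\begin{equation}\label{eq:lower}
L_\lambda^*\ \ge\ \max\{\sqrt D,\ c_\lambda D\}\qquad\text{for all }\lambda\ge1 .
\end{equation}
Conversely, there are total problems with arbitrarily large $D$ such that
\begin{equation}\label{eq:upper}
L_\lambda^*\ \le\ c_\lambda D+O\big(\sqrt D\log^{3/2}D\big)\qquad\text{for all }\lambda\ge1 .
\end{equation}
For each of these problems, one randomized tree attains \eqref{eq:upper} for all $\lambda$ simultaneously.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The lower bound is elementary, and the content of the theorem is that it is tight. The problems that attain it have exponentially many queries. The next theorem shows that the threshold does not depend on this.

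\begin{thm}\label{thm:poly}
For each of the following statements there is a sequence of total problems with $D\to\infty$ and $N=D^{O(1)}$ that satisfies it.
\begin{enumerate}
\item[(a)] $L^*_\lambda=O(\sqrt D\log^2D)$ for all $\lambda\in[1,2]$.
\item[(b)] $L^*_\lambda\le c_\lambda D+o(D)$, uniformly in $\lambda\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

Both constructions store a number in such a way that a randomized procedure finds it quickly and a deterministic one does not. From now on $n=2^\ell$ with $\ell\ge2$, and elements of $[n]$ are stored in registers of $\ell$ bits.

\begin{defn}[\textbf{Concealing probe}]
A \emph{probe} is a procedure that tosses a fixed number of coins, queries bits of a string $x$, and outputs an element of $[n]$. Its random number of queries is $\tau(x)$. Given a bound $V$, we say that $x$ \emph{encodes} $a$ if every run on $x$ outputs $a$ and all the runs together query at most $V$ distinct bits. The probe is \emph{$(n,V)$-concealing} if an adversary can answer up to $n-1$ adaptive queries to $x$ so that, at every point and for every $a\in[n]$, some string consistent with the answers encodes $a$.
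\end{defn}

We need $V$ to be nearly linear in $n$, and we need $\E2^{\tau(x)}$ to be small for every string, including those that encode nothing. Consider a table that compresses long strings to short names and a second table that expands the names. Draw a string $s$ at random, look up its name, and compare the expansion with $s$ bit by bit. Whatever the tables contain, the first $j$ comparisons all agree with probability at most $2^{-j}$ times the number of names. Yet an adversary who fills in the tables as they are queried is not caught until the names run out. So the number $a$ can be hidden at the places where a comparison fails.

This test makes $V$ exponential, because there are exponentially many choices of $s$. We avoid that by growing the random string in stages. The comparisons that test one seed are made at addresses that spell out the next seed, which is twice as long. The adversary can then cut off every branch on which no query was spent, while the comparisons remain as unpredictable as before.

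To be precise, a \emph{seed} is a binary string whose length is a power of two. A \emph{node} is a pair $(s,u)$, where $s$ is a seed with $|s|\le n$ and $u$ is a string of even length with $2\le|u|\le2|s|$. The string $x$ consists of:
\begin{itemize}
\item a pointer $P[s]\in[2n]$, of $\ell+1$ bits, for each seed $s$ with $|s|\le n$;
\item a \emph{block} for each $c\in[2n]$, with a bit $X[c,u]$ for each string $u$ of length at most $2n$;
\item a register $A[s,u]\in[n]$ for each node $(s,u)$.
\end{itemize}

\algobox{
\textbf{Algorithm 1: The doubling probe}

\smallskip
Draw independent uniform seeds $s_0,\dots,s_{\ell+1}$ with $|s_i|=2^i$. For $i=0,\dots,\ell$:
\begin{enumerate}
\item Read $c=P[s_i]$.
\item For $j=1,\dots,2^i$, put $u=s_{i+1}^{\le2j}$ and \emph{visit} the node $(s_i,u)$, that is, compare $X[c,u]$ with $s_i(j)$.
\begin{itemize}
\item If they disagree, read $A[s_i,u]$, output it, and stop.
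\item If they agree and this was the $n$th comparison of the run, output $1$ and stop.
\end{itemize}
\end{enumerate}}

\subsection{The average case regime: $\lambda\le2$}

In this range the exponential cost can be as far below $D$ as the mean can, up to logarithmic factors. The case $\lambda=2$ has the following consequences.

\begin{cor}\label{cor:tail}
For the problems of Theorem~\ref{thm:poly}(a), let $r=L_2^*=O(\sqrt D\log^2D)$.
\begin{enumerate}
\item[(i)] Some randomized tree has $\Pr(d_{\bT}(\theta)>t)\le2^{r-t}$ for all $\theta$ and $t$.
\item[(ii)] For every prior $\Pi$, some deterministic tree has $L_1(\Pi',T)\le r+\mathrm{KL}(\Pi'\|\Pi)$ for all $\Pi'$. In particular, $d_T(\theta)\le r+\log_2(1/\pi_\theta)$ for all $\theta$.
\end{enumerate}
On the other hand, for every total problem, every randomized tree and every integer $0\le t<D$, some $\theta$ has $\Pr(d_{\bT}(\theta)>t)\ge2^{-t}$.
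\end{cor}
\begin{proof}
Part (i) follows from \eqref{eq:minimax} and Markov's inequality, and part (ii) from \eqref{eq:gibbs}. For the last claim, every tree has an object whose path is longer than $t$. A uniformly random object follows the first $t$ steps of that path with probability at least $2^{-t}$. Now average over the randomized tree.
\end{proof}

By part (ii), any $M'$ of the objects can be classified with $r+\log_2M'$ queries. So the worst case depth of these problems is not witnessed by any set of fewer than $2^{D-r}$ objects.

\subsection{The worst case regime: $\lambda>2$}

Above the threshold, a tree designed for the worst case has exponential cost within a constant factor of $L^*_\lambda$.

\begin{cor}
For every $\lambda>2$, the supremum of $D/L^*_\lambda$ over total problems is
\[
\frac{\log_2\lambda}{\log_2\lambda-1}=\frac{1-\alpha}{1-2\alpha}.
\]
\end{cor}
\begin{proof}
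This number is $1/c_\lambda$. It is an upper bound by \eqref{eq:lower}, and it is approached by the problems in \eqref{eq:upper}.
\end{proof}

For example, at $\lambda=4$ the largest possible saving is a factor of two. The factor diverges as the R\'enyi order $\alpha$ rises to $1/2$.

\section{Conclusions}

We have determined how much the exponential query cost can save over the worst case when the guarantee must hold for every prior. For object identification the extremal factor is $1/(1-\alpha)$. For total group identification it is $(1-\alpha)/(1-2\alpha)$ when $\lambda>2$, and it is $\sqrt D$ up to logarithmic factors when $\lambda\le2$. These are statements about optimal trees on specially built problems, and they do not bound the performance of the greedy algorithms of \cite{bbs}. It remains open whether the logarithmic factors can be removed, and whether monotone functions have the same threshold.

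\appendix

\section{Proof of Theorem~\ref{thm:GI}}\label{app:main}

We first prove \eqref{eq:lower}. A certificate for $\theta$ is a set of coordinates whose values in $\theta$ determine $f$. Let $C$ be the maximum over $\theta$ of the size of a smallest certificate. The path of $\theta$ in any tree is a certificate, so priors concentrated on one object give $L^*_\lambda\ge C$. Every total Boolean function satisfies $D\le C^2$ (see \cite{bdw}), and hence $L_\lambda^*\ge\sqrt D$. Now let $\lambda>2$ and take the uniform prior. Any tree has an object at some depth $d\ge D$, and its leaf has probability at least $2^{-d}$. Therefore $\lambda^{L^*_\lambda}\ge(\lambda/2)^D=\lambda^{c_\lambda D}$.

For \eqref{eq:upper} we use the three lemmas below. By Lemma~\ref{lem:conceal}, the doubling probe is $(n,O(n\ell))$-concealing. Lemma~\ref{lem:columns} then gives, for each $m\ge2$, a total problem with $D\ge mn$ and a randomized tree $\bT$ that does not depend on $\lambda$. By Lemma~\ref{lem:cost} and the independence of the runs of the probe,
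\begin{equation}\label{eq:twoparam}
\log_\lambda\E\lambda^{d_{\bT}(\theta)}\le c_\lambda mn+O(m\ell^2+n\ell)\qquad\text{for all $\theta$ and all $\lambda\ge1$}.
\end{equation}
Take $m=\lceil n/\ell\rceil$. Then $D\ge n^2/\ell$ and $\ell\le\log_2D$, so the error term is $O(n\ell)=O(\sqrt D\log^{3/2}D)$. Since $mn\le D$, this proves \eqref{eq:upper}. \qed

\begin{lemma}\label{lem:columns}
Suppose there is an $(n,V)$-concealing probe on strings of $\nu$ bits, and let $m\ge2$. Then there is a total problem with $N=m(\nu+n+n(m-1)\ell)$ and $D\ge mn$, and a randomized tree for it that asks at most
\[
\tau(x_2)+\dots+\tau(x_m)+V+n+2m(\ell+1)
\]
queries. Here the strings $x_k$ are determined by the object, and the $m-1$ runs of the probe are independent.
\end{lemma}
\begin{proof}
An object consists of $m$ \emph{columns}. Column $k$ holds a string $x_k\in\{0,1\}^\nu$, a list of $n$ \emph{flag} bits, and $n$ \emph{sheets}. Each sheet has an entry in $[n]$ for each of the other columns, which points to one of that column's flags. Column $k$ \emph{wins} if
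\begin{itemize}
\item all its flags are $0$,
\item $x_k$ encodes some $a\in[n]$, and
\item every entry of its $a$th sheet points to a flag equal to $1$.
\end{itemize}
Let $f=1$ if some column wins, and $f=0$ otherwise.

\emph{The randomized tree.} Start with column $1$ as the candidate. For $k=2,\dots,m$, run the probe on $x_k$ with fresh coins and let $a$ be its output. On the $a$th sheet of column $k$, read the entry for the current candidate, and query the flag to which it points. If the flag is $1$, the candidate does not win, and we replace it by $k$. If the flag is $0$, column $k$ does not win, since on a winning column every run returns the encoded number. So only the final candidate can win. This stage takes at most $\sum_{k\ge2}\tau(x_k)+m(\ell+1)$ queries.

Now test the final candidate deterministically. Simulate all runs of the probe on its string, and reject if they need more than $V$ distinct bits or their outputs differ. Otherwise read its flags, the encoded sheet, and the flags to which that sheet points. This decides whether it wins, with at most $V+n+m(\ell+1)$ queries.

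\emph{The lower bound on $D$.} For the first $n-1$ queries to column $k$, answer queries to $x_k$ by a separate copy of the concealing adversary, and answer all others by $0$. When the $n$th query to the column arrives, set its unanswered flags to $1$ and fix its other unanswered bits arbitrarily.

Suppose fewer than $mn$ queries have been asked. In each column at most $n-1$ flags were answered $0$, so setting all unanswered flags to $1$ gives $f=0$. On the other hand, some column $k$ has received fewer than $n$ queries, and so one of its sheets, say the $a$th, is untouched. Complete $x_k$ so that it encodes $a$, and set all flags of column $k$ to $0$. Set the unanswered flags of the other columns to $1$, and let the $a$th sheet of column $k$ point to a $1$ in each of them. This gives $f=1$. Hence $f$ is not yet determined.
\end{proof}

\begin{lemma}\label{lem:cost}
For every string $x$ and every $\lambda\ge1$, the doubling probe satisfies $\log_\lambda\E\lambda^{\tau(x)}\le c_\lambda n+O(\ell^2)$.
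\end{lemma}
\begin{proof}
Let $Z\le n$ be the number of comparisons made, so that $\tau(x)\le Z+(\ell+1)^2+\ell$. We claim that
\begin{equation}\label{eq:tail}
\Pr(Z>t)\le2^{(\ell+1)^2-t}\qquad(0\le t<n).
\end{equation}
Let $I$ be the set of the first $t$ pairs $(i,j)$ in the order of Algorithm 1. Fix a sequence $c_0,\dots,c_\ell\in[2n]$ and consider the event
\begin{equation}\label{eq:event}
s_i(j)=X\big[c_i,\,s_{i+1}^{\le2j}\big]\quad\text{for all }(i,j)\in I .
\end{equation}
Reveal the seeds in the reverse order $s_{\ell+1},s_\ell,\dots,s_0$. Once $s_{i+1}$ is known, the conditions with first index $i$ prescribe distinct bits of the independent uniform string $s_i$. So \eqref{eq:event} has probability exactly $2^{-t}$. If $Z>t$, then \eqref{eq:event} holds for the sequence $c_i=P[s_i]$. A union bound over all $(2n)^{\ell+1}=2^{(\ell+1)^2}$ sequences proves \eqref{eq:tail}.

It follows that
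\[
\E2^Z\le\sum_{t=1}^n2^t\Pr(Z>t-1)\le2n\cdot2^{(\ell+1)^2}.
\]
For $\lambda\ge2$ we have $\lambda^Z\le(\lambda/2)^n2^Z$, so $\log_\lambda\E\lambda^Z\le c_\lambda n+\log_2\E2^Z=c_\lambda n+O(\ell^2)$. The case $\lambda<2$ follows from the case $\lambda=2$ by monotonicity.
\end{proof}

\begin{lemma}\label{lem:conceal}
The doubling probe is $(n,V)$-concealing with $V=5(n+1)(\ell+1)$.
\end{lemma}
\begin{proof}
The adversary gives some blocks a seed as their \emph{owner}, and it \emph{marks} some nodes. A block is \emph{fresh} if it has no owner and has never been queried. The adversary answers as follows.
\begin{itemize}
\item A bit of $P[s]$: if $s$ owns no block, give it a fresh block $c$ and fix $P[s]=c$. Answer according to $P[s]$.
\item A bit $X[c,u]$: if $c$ has an owner $s$ and $(s,u)$ is a node, mark that node and answer $s(|u|/2)$. Otherwise answer $0$.
\item A bit of $A[s,u]$: mark $(s,u)$ and answer $0$.
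\end{itemize}
Each query marks at most one node and uses up at most one fresh block.

Suppose at most $n-1$ queries have been asked, and let $a\in[n]$. Let $S$ consist of the two seeds of length one and all seeds $u$ with $|u|\le n$ for which some node $(s,u)$ with $|u|=2|s|$ is marked. Then $|S|\le n+1$, and at least $n+1$ blocks are still fresh. Give a fresh block to each $s\in S$ that owns none, and set $P[s]$ accordingly. That pointer has not been queried, since otherwise $s$ would already own a block. For every node $(s,u)$ with $s\in S$, set
\[
X[P[s],u]=\begin{cases}s(|u|/2)&\text{if $(s,u)$ is marked},\\ 1-s(|u|/2)&\text{otherwise},\end{cases}
\]
and in the second case set $A[s,u]=a$. These choices are consistent with the answers given. Indeed, distinct seeds own distinct blocks, a block is unqueried when it receives its owner, and a query to this bit or register would have marked the node. Fix all remaining bits arbitrarily.

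Consider any run on the resulting string. If $s_i\in S$, the comparisons of stage $i$ agree exactly at marked nodes. If the run then reaches stage $i+1$, the node $(s_i,s_{i+1})$ is marked, and so $s_{i+1}\in S$. Since $s_0\in S$, the comparisons of the whole run agree exactly at marked nodes. The nodes of a run are distinct and fewer than $n$ nodes are marked. Hence the run meets an unmarked node by its $n$th comparison, and it outputs $a$.

There are eight possible first nodes of a run, and each marked node has at most four possible successors. So all runs together visit at most $4(n+1)$ nodes, and they query at most $\ell+1$ bits at each. They also read at most $n+1$ pointers of $\ell+1$ bits. The total is at most $V$, so the string encodes $a$.
\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

For part (b), note that the doubling probe uses $\nu=2^{O(n)}$ bits. Take $m=2^n$ in \eqref{eq:twoparam}. Then $N=m^{O(1)}$ and $D\ge mn$, and the error term is $o(mn)$.

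For part (a), we construct below a probe on $n^{O(1)}$ bits that has $\log_2\E2^{\tau(x)}=O(\ell^3)$ for all $x$ (Lemma~\ref{lem:cost2}) and is $(n,O(n\ell))$-concealing (Lemma~\ref{lem:conceal2}). For large $\ell$, Lemma~\ref{lem:columns} with $m=\lceil n/\ell^2\rceil$ then gives
\[
N=n^{O(1)},\qquad D\ge mn\ge n^2/\ell^2,\qquad L_2^*=O(m\ell^3+n\ell)=O(n\ell)=O(\sqrt D\log^2D).
\]
Part (a) follows by monotonicity in $\lambda$.

It remains to construct the probe. There is no longer room for one pointer per seed, so the name of the next block is itself recovered through comparisons. The adversary issues names in increasing order and writes them as in the max register of Aspnes, Attiya and Censor-Hillel \cite{aac}. It keeps space for future names by a closure argument on an expander, of the kind used for nonblocking networks \cite{ffp} and in proof complexity \cite{ahi}.

\paragraph{Seeds and labels.}
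Put $w=\ell+3$, $W=2^w=8n$ and $U=W^{29}$. When we discuss level $i$ we write $k=2^i$. A \emph{seed of level $i$} is now a string of $3wk$ bits.

For each level $0\le i\le\ell$, take a rooted tree of depth $2wk$ in which vertices of depth less than $wk$ have $64$ children and all other internal vertices have one child. Identify its $2^{6wk}$ leaves with the seeds of level $i+1$. Let $u_j(s)$ be the vertex of depth $j$ on the path to the leaf $s$. Each such path has at least $wk$ non-root vertices that lie on no other path.

Each non-root vertex $u$ gets a label $\eta(u)\in[U]$, and its \emph{cell} is the pair $(\mathrm{depth}(u),\eta(u))$. Each leaf $s$ also gets labels $\gamma_1(s),\dots,\gamma_k(s)\in[U]$. We call the elements of $[k]\times[U]$ \emph{lines}, and put $\Gamma(s)=\{(j,\gamma_j(s)):j\in[k]\}$ and $\Gamma(S)=\bigcup_{s\in S}\Gamma(s)$. A set of non-root vertices is \emph{closed} if it contains the non-root ancestors of its members.

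\begin{lemma}\label{lem:labels}
At each level the labels can be chosen so that
\begin{enumerate}
\item[(E1)] every closed set of $t$ vertices, $1\le t\le2n$, has more than $t/2$ distinct cells;
\item[(E2)] every set $S$ of at most $6n$ leaves has $|\Gamma(S)|\ge\frac34k|S|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all labels independently and uniformly. A closed set of size $t$ can be listed so that each vertex is a child of the root or of an earlier vertex. So there are at most $(64t)^t\le(16W)^t$ such sets. If one violates (E1), then at least $t/2$ of its vertices repeat an earlier label, which has probability at most $2^t(t/U)^{t/2}\le2^tW^{-14t}$.

There are at most $W^{6kt}$ sets of $t\le 6n$ leaves. If one violates (E2), then more than $kt/4$ of its $kt$ lines repeat an earlier line, which has probability at most $2^{kt}(t/U)^{kt/4}\le2^{kt}W^{-7kt}$. As $W\ge32$, the total failure probability is at most $\sum_{t\ge1}\big[(32W^{-13})^t+(2/W)^{t}\big]<1$.
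\end{proof}

\paragraph{The probe.}
Fix such labels. The string $x$ has a block $(i,c)$ for each level $0\le i\le\ell$ and each \emph{name} $c\in\{0,\dots,W-1\}$. Names are written with $w$ bits, most significant first. A block of level $i$ contains:
\begin{itemize}
\item for each cell $(j,p)\in[2wk]\times[U]$, a bit $X[j,p]$ with \emph{slot} $j$, and a register $A[j,p]\in[n]$;
\item if $i<\ell$, for each binary string $b$ with $0\le|b|<w$ and each line $e=(j,p)$, a bit $Y[b,e]$ with slot $2wk+|b|k+j$.
\end{itemize}
All slots lie in $[3wk]$. A bit with slot $h$ \emph{agrees} with a seed $s$ if it equals $s(h)$. There are $n^{O(1)}$ bits in all.

\algobox{
\textbf{Algorithm 2: The hashed probe}

\smallskip
Let $s_0=0^{3w}$ and $c=0$. Draw independent uniform seeds $s_1,\dots,s_{\ell+1}$ of levels $1,\dots,\ell+1$. For $i=0,\dots,\ell$, do the following in block $(i,c)$.
\begin{enumerate}
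\item For $j=1,\dots,2wk$, query $X$ at the cell of $u_j(s_{i+1})$. If it disagrees with $s_i$, read $A$ at that cell, output it, and stop.
\item If $i=\ell$, output $1$ and stop.
\item \emph{Lookup.} Start with $b$ empty and repeat $w$ times: query $Y[b,(j,\gamma_j(s_{i+1}))]$ for $j=1,\dots,k$, ending the scan at the first bit that disagrees with $s_i$; append $1$ to $b$ if there was such a bit, and $0$ otherwise. Finally set $c=b$.
\end{enumerate}}

\begin{lemma}\label{lem:cost2}
For every string $x$, the hashed probe satisfies $\log_2\E2^{\tau(x)}=O(\ell^3)$.
\end{lemma}
\begin{proof}
The \emph{record} of a run is its sequence of outcomes, agree or disagree. Counting step 1 as a scan, a run has at most $(\ell+1)(w+1)$ scans. Each has length at most $2wn$ and ends at its first disagreement, if there is one. So there are at most $(2wn+1)^{(\ell+1)(w+1)}=2^{O(\ell^3)}$ records.

Fix a record with $t_i$ comparisons at level $i$, and let $t=\sum_it_i$. The record determines the blocks, the strings $b$ and the slots that are used. Within a level these slots are distinct, and the addresses queried at level $i$ are then functions of $s_{i+1}$ alone. Revealing the seeds in reverse order, as in Lemma~\ref{lem:cost}, shows that the record has probability at most $\prod_{i\ge1}2^{-t_i}\le2^{3w-t}$. A run with this record asks at most $t+\ell$ queries. Hence each record contributes at most $2^{3w+\ell}$ to $\E2^{\tau(x)}$.
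\end{proof}

\begin{lemma}\label{lem:conceal2}
The hashed probe is $(n,V)$-concealing for some $V=O(n\ell)$.
\end{lemma}
\begin{proof}
Initially block $(0,0)$ has owner $s_0$, and the name $0$ counts as issued. A block can receive an owner only while it is unqueried. Queries to blocks without an owner are answered $0$. In an owned block, ``agree'' refers to its owner. For each owned block the adversary keeps a set of \emph{marked} cells, a set $S$ of \emph{registered} leaves and a set $F$ of \emph{frozen} lines, all initially empty. A line $e$ is frozen when all the bits $Y[\cdot,e]$ have been fixed. We write $q\le n-1$ for the number of queries to the block so far.

\emph{Registering a leaf.} In an owned block of level $i<\ell$, a leaf $s$ can be registered whenever $\Gamma(s)$ contains an unfrozen line $e$. Issue the least integer $v$ that exceeds all names issued so far and for which block $(i+1,v)$ is unqueried. Make $s$ the owner of that block. We check at the end that $v<W$. Then freeze all unfrozen lines of $\Gamma(s)$ with all their bits agreeing, with one exception: $Y[b,e]$ disagrees whenever $b1$ is a prefix of $v$.

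From then on, the lookup of $s$ in this block, made against its owner, returns $v$. To see this, suppose it has produced a proper prefix $b$ of $v$. If the next bit of $v$ is $1$, then $Y[b,e]$ disagrees, and the scan yields $1$. Suppose the next bit is $0$. A disagreeing bit $Y[b,e']$ with $e'\in\Gamma(s)$ could only have been fixed by an earlier registration whose name begins with $b1$. That name would exceed $v$, which is impossible. So the scan yields $0$.

\emph{Invariants.} In each owned block of level less than $\ell$ we maintain:
\begin{enumerate}
\item[(I1)] $|\Gamma(B)\setminus F|>k|B|/2$ for every nonempty set $B$ of unregistered leaves with $|S|+|B|\le6n$;
\item[(I2)] $|S|\le6n$, \ $\Gamma(S)\subseteq F$, \ and \ $|F|\le q+k|S|/2$.
\end{enumerate}
They hold initially, by (E2). Together, (I2) and (E2) give $\frac34k|S|\le q+\frac12k|S|$, so
\begin{equation}\label{eq:S}
|S|\le4q .
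\end{equation}
Moreover, any set $B$ as in (I1) can be registered in full. The sets $\Gamma(s)$ with $s\in B$ have total size $k|B|$, so some line outside $F$ lies in exactly one of them, say $\Gamma(s)$. By induction on $|B|$, register $B\setminus\{s\}$ first. That line is still unfrozen afterwards, and we use it to register $s$.

\emph{Answering in an owned block.} For a query to $X[j,p]$, mark the cell and give the agreeing answer. For a query to a bit of $A[j,p]$, mark the cell and answer $0$. For a query to $Y[b,e]$, choose an inclusion-maximal set $B$ of unregistered leaves, possibly empty, such that
\[
|S|+|B|\le6n\qquad\text{and}\qquad|\Gamma(B)\setminus(F\cup\{e\})|\le k|B|/2 .
\]
Register $B$. If $e$ is still unfrozen, freeze it with all its bits agreeing. Answer with the value now fixed. The new frozen set is $F\cup\Gamma(B)\cup\{e\}$, which has grown by at most $1+k|B|/2$, so (I2) is preserved. If some $B'$ violated (I1) afterwards, then $B\cup B'$ would have satisfied the displayed conditions, contrary to maximality. So (I1) is preserved as well.

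\emph{Completing the string.} Suppose at most $n-1$ queries have been asked, and let $a\in[n]$. In an owned block, call a non-root vertex \emph{passed} if its cell and the cells of all its non-root ancestors are marked. At most $2q$ vertices are passed. Otherwise there would be a closed set of $2q+1\le2n$ passed vertices with at most $q$ distinct cells, contrary to (E1). Consequently at most $2q/(wk)$ leaves are passed. At level $\ell$, where $k=n$, no leaf is passed.

In each owned block, register all passed leaves that are not yet registered. This is possible because their number plus $|S|$ is at most $2q+4q\le6n$, by \eqref{eq:S}. The blocks that receive owners in this step are unqueried, so they have no passed vertices. Now, in every owned block, let $X$ agree at marked cells and disagree at unmarked cells, and set $A=a$ at unmarked cells. This is consistent with all answers given. Fix the remaining bits arbitrarily.

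A block makes at most $6q$ registrations, so there are at most $6(n-1)$ in all. Each integer skipped when issuing names is the name of a queried block, so at most $n-1$ are skipped. Hence every name issued is at most $7(n-1)<W$, as required.

By induction on $i$, a run that reaches level $i$ works in a block owned by its seed $s_i$. It either stops at an unmarked cell and outputs $a$, or its leaf $s_{i+1}$ is passed. In the second case $i<\ell$ and $s_{i+1}$ is registered, so the lookup leads to a block owned by $s_{i+1}$. Thus every run outputs $a$.

Finally, in an owned block, step 1 visits only children of the root or of passed vertices, and so queries at most $64(2q+1)(\ell+1)$ distinct bits. The lookups query at most $wk$ bits for each passed leaf, hence at most $2q$ bits. There are at most $6n$ owned blocks, and their values of $q$ sum to less than $n$. So all runs together query at most $V=512n(\ell+1)+2n$ bits, and the string encodes $a$.
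\end{proof}

\end{document}
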